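# HOW LONG DOES INADEQUATE LEARNING LAST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aghion, Bolton, Harris and Jullien showed that a discounting monopolist who sees only whether he sells may never discover his customer's reservation price. We add i.i.d. shocks of size $\sigma$ to that reservation price and find the limit of the optimal price path, at every time scale, as $\sigma\to0$. The discount factor is fixed, the prior has a continuous, positive, log-concave density on $[0,1]$, and the shocks have any distribution with finite mean. The long-run loss vanishes with $\sigma$ if and only if the distribution of the shock has no atom at its most adverse value. In that case the escape from inadequate learning takes a time of exact order $1/\sigma$, and we compute the constant. Otherwise the price stalls at a level which we identify.

Journal of Economic Literature: D42, D83

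Keywords: Learning, Experimentation, Small Noise, Records.

## 1 Introduction

This paper asks whether a failure to learn that is permanent in a deterministic environment survives a small amount of noise and, when it does not, how long it persists.

Our starting point is Section 6 of Aghion, Bolton, Harris and Jullien (1991), henceforth ABHJ. A monopolist repeatedly offers a good to a customer whose reservation price $\theta$ is unknown. Once the interval of possible values is short enough, a higher price is no longer worth the risk of a lost sale, and the monopolist undercharges forever. ABHJ call this inadequate learning.

ABHJ prove that adequate learning with a smooth payoff function is robust to noise (their Theorem 4.2). They have no such result for the monopolist. In their conclusion they observe that noise may actually help, since an agent eventually learns the distribution of outcomes at his limiting action. That observation leaves the main questions open. If shocks are bounded, a cautious price produces no information at all. If they are normal with standard deviation $\sigma$, a fixed price below $\theta$ produces its first lost sale after a time exponential in $1/\sigma^2$. The outcome therefore depends on how the optimal price moves.

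We suppose that the reservation price in period $t$ is $\theta-\sigma z_t$. The $z_t$ are i.i.d. with finite mean, $\theta$ has a continuous, positive, log-concave density on $[0,1]$, and the discount factor is fixed. Let $\alpha$ be the probability that $z_t$ takes its largest possible value. As $\sigma\to0$ we find that:

(a) for any number of periods that is small relative to $1/\sigma$, prices behave as they do without noise;

(b) on the time scale $1/\sigma$, the price follows a differential equation, which we derive, until it meets $\theta$;

(c) if $\alpha=0$ it does meet $\theta$, and the long-run loss tends to zero;

(d) if $\alpha>0$ it cannot pass an explicit barrier, and the long-run loss stays bounded away from zero.

These results show how far the negative result of ABHJ can be extended. A non-vanishing permanent loss extends precisely to shocks with $\alpha>0$. For all other shocks with finite mean, normal and uniform shocks included, what remains is a lower bound of order $1/\sigma$ on the time to learn. We obtain that bound with its exact constant.

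Earlier work on incomplete learning with noise, including Rothschild (1974), McLennan (1984) and Easley and Kiefer (1988), is mainly concerned with limiting beliefs. Chakraborty, Das and Magdon-Ismail (2011) study our observation model with normal shocks, but their aim is to estimate $\theta$. Kleinberg and Leighton (2003) study posted prices under an undiscounted regret criterion. The closest small-noise result we know is that of Schmit and Johari (2018). They show that a constant action is nearly optimal, in discounted value, when a user leaves once a slightly noisy threshold is crossed.

An approximation in value cannot settle our question, because dates of order $1/\sigma$ carry exponentially small weight. Instead we compare the optimal price path, date by date, with its minimum or maximum with a straight line. This device is familiar from the theory of minimising configurations (Aubry and Le Daeron (1983)). The comparison leads to records in a sequence with a linear trend, a model due to Ballerini and Resnick (1985); see also Gouet, Lafuente, López and Sanz (2020). To our knowledge its connection with optimal experimentation is new.

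Section 2 describes the model and the noiseless benchmark. Section 3 states the main theorem. Section 4 derives the condition for robustness, Section 5 works out the uniform prior of ABHJ, and Section 6 concludes. The main theorem is proved in the Appendix.

## 2 The Model

In period $t=1,2,\dots$ the seller names a price $x_t\in[0,1]$. He sells if and only if
$$x_t+\sigma z_t\le\theta .$$
His payoff $\pi_t$ is $x_t$ if he sells and $0$ if he fails to, and he observes only which of the two has happened. He maximises $E[(1-\delta)\sum_t\delta^{t-1}\pi_t]$, where $0<\delta<1$. Two assumptions are maintained throughout:

(A1) $\theta$ has a continuous, strictly positive, log-concave density $f$ on $[0,1]$, with distribution function $F$;

(A2) the $z_t$ are independent copies of a random variable $z$ with $E|z|<\infty$, and are independent of $\theta$.

A strategy $s$ assigns a price to each finite sequence of sales and failures. The set of strategies is compact and metrisable under pointwise convergence.

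**Lemma 2.1** An optimal strategy exists for each $\sigma\ge0$ and each prior density. Suppose that $\sigma_n\to\sigma$, that densities $q_n$ converge to $q$ in $L^1$, and that $s_n$ is optimal for $(\sigma_n,q_n)$. Then every limit point of $\{s_n\}$ is optimal for $(\sigma,q)$.

**Proof** Let $s_n\to s$ be any convergent strategies. Under $q$, with probability one, $\theta$ differs from $s(H)+\sigma z_t$ for every history $H$ and date $t$. By induction, the first $t$ outcomes under $(s_n,\sigma_n)$ then agree with those under $(s,\sigma)$ for large $n$. Replacing $q$ by $q_n$ changes a payoff by at most $\|q_n-q\|_1$. The payoff is therefore jointly continuous in $(s,\sigma,q)$, and both claims follow. □

Fix an optimal strategy and put $V_t=E[(1-\delta)\sum_{j\ge0}\delta^j\pi_{t+j}]$. At date $t+1$ the seller could discard his latest observation and restart his plan for date $t$. Hence
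$$V_t\le V_{t+1},\qquad E\pi_t=\frac{V_t-\delta V_{t+1}}{1-\delta}\le V_t. \tag{2.1}$$
So $E\pi_t$ converges, and we call its limit the asymptotic payoff. Note also that
$$\pi_t\le\theta+\sigma|z_t|. \tag{2.2}$$
The payoff of a seller who knows $\theta$, the complete-information payoff, tends to $E\theta$ as $\sigma\to0$.

Now let $\sigma=0$. Beliefs are then always $f$ restricted to an interval. For $0<x\le h\le1$ define
$$\kappa(x,h)=\frac{F(h)-F(x)}{(1-\delta)\,x f(x)},$$
and put $\kappa(0,h)=\infty$. This is the ratio of the benefit to the cost of a small price increase when $\theta$ is known to lie in $[x,h]$. By log-concavity,
$$\frac{F(h)-F(x)}{f(x)}=\int_0^{h-x}\frac{f(x+y)}{f(x)}\,dy$$
decreases in $x$. Thus $\kappa$ is strictly decreasing in $x$ and increasing in $h$.

The next two lemmas are routine extensions of results that ABHJ prove for the uniform prior.

**Lemma 2.2** Let $\sigma=0$, and let beliefs be $f$ restricted to $[b,h]$, with $b<h$. If $\kappa(b,h)\le1$, the only optimal current price is $b$. If $\kappa(b,h)>1$, every optimal current price lies in $(b,h)$.

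**Proof** Write $K(x)=F(h)-F(x)$. Suppose the seller charges $x\in(b,h]$ once, and afterwards charges the lower end of the resulting interval. His payoff is $b$ plus
$$\frac{(x-b)K(x)-(1-\delta)b\,[K(b)-K(x)]}{K(b)}. \tag{2.3}$$

If $\kappa(b,h)\le1$, then $(1-\delta)bf\ge K$ on $[b,h]$. Hence $(1-\delta)b[K(b)-K(x)]\ge\int_b^xK>(x-b)K(x)$, and (2.3) is negative. Prices outside $[b,h]$ are also worse than $b$. Every subinterval has $\kappa\le1$ too. So the lower endpoint solves the Bellman equation on the family of subintervals, and is the unique maximiser there.

If $\kappa(b,h)>1$, then (2.3) is positive for $x$ slightly above $b$, so the value exceeds $b$. A price outside $(b,h)$ earns at most $b$ and leaves beliefs unchanged. It cannot be optimal. □

**Lemma 2.3** Let $\sigma=0$ and let $s$ be optimal. With probability one, the seller's intervals shrink to an interval $[g,h]$ with $0<g<h$ and $\kappa(g,h)\le1$, his prices converge to $g$, and he fails to sell only finitely often.

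**Proof** Almost surely $\theta>0$ and the interval at each finite date has positive length. If $g=h$, then $\kappa\le1$ at some finite date. By Lemma 2.2 the interval never changes again, a contradiction. So $g<h$.

Each accepted price is at most $g$ and each rejected price is at least $h$. By Lemma 2.1, a limit point of the prices is optimal for $[g,h]$. It lies outside $(g,h)$, so Lemma 2.2 shows that it equals $g$ and that $\kappa(g,h)\le1$. In particular $g>0$, and only finitely many prices are as high as $h$. □

We call the intervals $(g,h)$ the *cells* of $s$. Each corresponds to a finite history followed by an unbroken run of sales. There are countably many cells, they are disjoint, and they cover almost all of $[0,1]$. Without noise, a customer in the cell $(g,h)$ ultimately pays $g$.

## 3 The Speed of Learning

### 3.1 The age of the record

A sale in period $t$ shows that $\theta$ has passed the test $\theta\ge x_t+\sigma z_t$. Suppose prices have long been rising by $c\sigma$ per period. How long ago was the most severe test?

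Let $z_0,z_1,\dots$ be independent copies of $z$. For $c>0$ define
$$A(c)=\text{the smallest maximiser of } z_j-cj \text{ over } j\ge0,\qquad \Lambda(c)=E\big[\delta^{A(c)}\big].$$
A maximiser exists almost surely because $z_j/j\to0$. Let $\bar z\le\infty$ be the essential supremum of $z$, and put
$$\alpha=P(z=\bar z),\qquad k^*=\frac{\alpha}{1-\delta+\delta\alpha},\qquad \Delta=E(z_1-z_0)^+ .$$
If $\alpha>0$, the definition of $A(c)$ also makes sense at $c=0$. Then $A(0)$ is the first $j$ with $z_j=\bar z$, and $\Lambda(0)=k^*$.

**Lemma 3.1** $\Lambda$ is non-decreasing, $\Lambda(c)\to k^*$ as $c\downarrow0$, and $\Lambda(c)\ge1-\Delta/c$.

**Proof** Let $i$ be a maximiser for $c$ and $j$ a maximiser for $c'>c$. Adding the two optimality inequalities gives $(c'-c)(i-j)\ge0$, so $A$ is non-increasing.

If $\alpha>0$, then almost surely $A(c)=A(0)$ for small $c$. If $\alpha=0$, the sequence $z_j$ almost surely has no largest term, so $A(c)\to\infty$ as $c\downarrow0$. Finally,
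$$1-\Lambda(c)\le P(A(c)\ge1)\le\sum_{j\ge1}P(z_j-z_0>cj)\le\Delta/c. \qquad\square$$

For $0\le k<1$ define the *speed function*
$$\rho(k)=\inf\{c>0:\Lambda(c)>k\}.$$
It is non-decreasing, zero for $k<k^*$, positive for $k>k^*$, and at most $\Delta/(1-k)$.

### 3.2 The optimal price path

For a cell $(g,h)$ define, with $1/0=\infty$,
$$T(x)=\int_g^x\frac{dy}{\rho(\kappa(y,h))},\qquad x^*=\min\{x\in[g,h]:\kappa(x,h)\le k^*\}.$$
Note that $x^*=h$ if $\alpha=0$, and $x^*<h$ if $\alpha>0$. The function $T$ is finite on $[g,x^*)$, infinite on $(x^*,h]$, and strictly increasing where it is finite. Its inverse
$$\gamma(\tau)=\sup\{x\in[g,h]:T(x)\le\tau\},\qquad 0\le\tau<\infty,$$
is therefore continuous, starts at $g$, and tends to $\gamma(\infty):=x^*$. It describes motion from $g$ at the speed $\rho(\kappa(\gamma,h))$.

In the statements below, $g$, $h$, $x^*$, $T$ and $\gamma$ refer to the cell that contains $\theta$.

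**Theorem 3.1** Suppose that (A1) and (A2) hold. Let $\sigma_n>0$ tend to zero, let $s_n$ be optimal for $\sigma_n$, and suppose that $s_n\to s$. Define the cells by $s$. Let $t_n\to\infty$ and $\sigma_nt_n\to\tau\in[0,\infty]$. Then the price $x_{t_n}$ and the payoff $\pi_{t_n}$ under $s_n$ both converge in probability to
$$\min\{\theta,\gamma(\tau)\}.$$

**Proof** See Appendix. □

The condition $s_n\to s$ always holds along a subsequence, and $s$ is then optimal for $\sigma=0$ by Lemma 2.1. Its only role is to select among the noiseless optima, should there be several. Fixed dates are covered by the proof of that lemma.

The formula for the speed has a simple explanation. Suppose the price is near $x$ and is rising by $c\sigma$ per period. A unit increase in the price at date $t$ alone brings in $F(h)-F(x)$. It also ends the run of sales earlier for marginal customers, whose density is $f(x)$.

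A failure costs one sale and all but reveals $\theta$, so bringing it forward by one period costs about $(1-\delta)x$. The increase affects survival to date $t+j$ only if the test at date $t$ is still the most severe one at that date. This has probability $P(A(c)=j)$. Summing over $j$ with discounting, and equating cost to benefit, gives
$$F(h)-F(x)=(1-\delta)xf(x)\,\Lambda(c),$$
which is $\Lambda(c)=\kappa(x,h)$. Without noise $\Lambda\equiv1$, and the cost exceeds the benefit throughout the cell. With noise the seller can lower the discounted cost by advancing slowly.

**Corollary** Under the conditions of Theorem 3.1, with $\tau<\infty$, the limiting payoff equals $\theta$ if and only if $\tau\ge T(\theta)$. If $z$ is not constant, then
$$T(\theta)\ \ge\ \frac1\Delta\int_g^\theta\big(1-\kappa(y,h)\big)\,dy\ >\ 0 .$$
If $\alpha=0$, then $T(\theta)<\infty$ almost surely.

**Proof** By monotone convergence, $\gamma(\tau)\ge\theta$ is equivalent to $T(\theta)\le\tau$. The bound follows from $\rho(k)\le\Delta/(1-k)$. If $\alpha=0$, then $\theta<h=x^*$. □

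In this sense learning takes $T(\theta)/\sigma$ periods, to first order, when $\alpha=0$.

## 4 Robustness of Inadequate Learning

Define the long-run loss as the complete-information payoff minus the asymptotic payoff. This is the criterion by which ABHJ assess robustness.

**Theorem 4.1** Suppose that (A1) and (A2) hold. With $\sigma_n$ and $s_n\to s$ as in Theorem 3.1, the long-run loss converges to $E(\theta-x^*)^+$. Consequently, however optimal strategies are selected, as $\sigma\to0$ the long-run loss:

(i) tends to zero if $\alpha=0$;

(ii) has a strictly positive lower limit if $\alpha>0$.

**Proof** Choose $t_n$ so large that $\sigma_nt_n\to\infty$ and that $E\pi_{t_n}$ is within $1/n$ of the asymptotic payoff of $s_n$. By Theorem 3.1 the asymptotic payoff converges to $E\min\{\theta,x^*\}$. This proves the first claim.

The limiting loss is zero if $\alpha=0$, since then $x^*=h$. It is positive if $\alpha>0$, since then $x^*<h$ in every cell. Every sequence of strategies has a convergent subsequence, so (i) and (ii) follow. □

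The relevant distinction is thus not between bounded and unbounded shocks. With uniform shocks the seller can find a price near his current one that is certain to be accepted, but he does not settle there. Given the cells, the limiting loss depends on the distribution of the shocks only through $\alpha$. The rest of the distribution affects only the speed.

## 5 The Case of a Uniform Prior

Let $f\equiv1$, so that $\kappa(x,1)=(1-x)/((1-\delta)x)$. Lemmas 6.2 and 6.3 of ABHJ show that a noiseless seller who has never failed to sell charges at most $1/(2-\delta)$. Together with Lemma 2.3, this shows that $(1/(2-\delta),1)$ is a cell of every optimal strategy. For customers in this cell, Theorem 3.1 therefore holds along any sequence of optimal strategies.

The barrier in this cell is
$$x^*=\frac{1-\delta+\delta\alpha}{1-\delta+\alpha}.$$
As $\alpha$ falls from one to zero, it moves from the threshold $1/(2-\delta)$ of ABHJ to $1$.

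The speed can be written in closed form for Gumbel shocks, $P(z\le y)=\exp(-e^{-y})$. The logit formula gives $P(A(c)=j)=(1-e^{-c})e^{-cj}$. Hence
$$\Lambda(c)=\frac{1-e^{-c}}{1-\delta e^{-c}},\qquad \rho(k)=\log\frac{1-\delta k}{1-k}.$$
The price in period $\lceil\tau/\sigma\rceil$, for $\tau>0$, thus converges to $\min\{\theta,\gamma(\tau)\}$, where
$$\frac{d\gamma}{d\tau}=\log\frac{\gamma-\delta}{(2-\delta)\gamma-1},\qquad\gamma(0)=\frac1{2-\delta}.$$

## 6 Conclusion

When shocks are small, the monopolist's adjustment has two phases. The first is the deterministic search described by ABHJ, which confines the reservation price to an interval. In the second he tests that interval from below, with price increases comparable on average to the shocks themselves. If the shock has no atom at its most adverse value, this removes all but a vanishing part of the loss in a time of order $1/\sigma$. If it has such an atom, the second phase stops at a barrier, and in some cells it never starts.

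Three limitations should be noted. Our results are limits as $\sigma\to0$ with $\delta$ fixed, and we have not shown that the loss is exactly zero for a given $\sigma>0$. Log-concavity ensures that the seller never wants to resume large experiments, and other priors might produce alternating drifts and jumps. Finally, if $Ez^+=\infty$ the age of the record is undefined, and we expect a different time scale.

## Appendix

This appendix proves Theorem 3.1. We usually suppress the index $n$, and all limits are taken as $n\to\infty$. The lemmas apply equally along subsequences. The letter $C$ denotes constants independent of $n$ and of dates.

Fix a cell $(g,h)$ of $s$. It corresponds to a history $H$ of some length $N\ge0$ followed by sales forever. Call this sequence of outcomes *the run*. Let $p_t$ be the price that $s_n$ prescribes for period $t$ along the run; it is not random. For $t\ge N$, let $R_t$ be the event that the first $t$ outcomes under $(s_n,\sigma_n)$ follow the run:
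$$R_t=R_N\cap\{\theta\ge p_k+\sigma z_k\text{ for }N<k\le t\}.$$
Put $m_t=\max_{N<k\le t}p_k$, $K(x)=F(h)-F(x)$ and $\kappa(x)=\kappa(x,h)$.

For fixed $k>N$, $p_k$ converges to the corresponding price under $s$. Those prices are at most $g$ and tend to $g$. Hence $\liminf m_t\ge g$ whenever $t=t_n\to\infty$. By a diagonal argument we can fix dates $u_0\to\infty$ such that $\sigma u_0\to0$ and $m_{u_0}\to g$.

Call a sequence of dates $t=t_n$ *admissible* if $t\to\infty$ and $\sigma\max_{k\le t}z_k^+\to0$ in probability. By (A2), $P(\sigma|z|>\eta)=o(\sigma)$ for each $\eta>0$. So dates tending to infinity are admissible if $\sigma t$ is bounded. They are always admissible if $\alpha>0$, since $z$ is then bounded above.

The first lemma rules out jumps in the price.

**Lemma A.1** (i) Let $t$ be admissible with $m_t\to b<h$. Then $P(R_t\mid\theta)$ tends to $1$ uniformly on compact subsets of $(b,h)$, and tends to $0$ outside $[b,h]$. Moreover $p_{t+1}\to b$.

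(ii) Let $u\le u'$ be admissible and let $y<h$. Then $|p_{t+1}-m_t|\to0$ uniformly over those $t\in[u,u']$ for which $m_t\le y$.

**Proof** The variable $\max_{N<k\le t}(p_k+\sigma z_k)$ tends to $b$ in probability. Admissibility gives the upper bound, and a date attaining $m_t$ gives the lower bound. The prices at the sales in $H$ have limits at most $g\le b$. Those at the failures have limits at least $h$, and one of these limits equals $h$ if $h<1$. This proves the claims about $P(R_t\mid\theta)$.

The posterior given $R_t$ therefore converges in $L^1$ to $f$ restricted to $[b,h]$. The continuation of $s_n$ is optimal for that posterior. Since $\kappa(b)\le1$, Lemmas 2.1 and 2.2 give $p_{t+1}\to b$.

If (ii) failed, we could select offending dates along which $m_t$ converges, contrary to (i). □

For $x\in(g,h)$ let $t(x)$ be the first $t\ge u_0$ with $m_t\ge x$, or $\infty$ if there is none. Put $t(g)=u_0$. By Lemma A.1(ii),
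$$m_{t(x)}\to x\quad\text{whenever } t(x)\text{ is finite and admissible.} \tag{A.1}$$

The next lemma is the central step.

**Lemma A.2** Let $b\in[g,h)$. Suppose that either

(i) $\Lambda(c)>\kappa(b)$, where $c>0$, or $c=0$ and $\alpha>0$; or

(ii) $\Lambda(c)<\kappa(b)$, where $c>0$.

Then there is $\eta>0$ with the following property. If $u\le v$ are admissible, $m_u\to b$, $m_v\le b+\eta$ and $c\sigma(v-u)\le\eta$, then
$$m_v\le b+c\sigma(v-u)+o(1)\quad\text{in case (i)},$$
$$m_v\ge b+c\sigma(v-u)-o(1)\quad\text{in case (ii)}.$$

**Proof** There are five steps. We localise the problem, construct a deviation at each date when the price crosses a line of slope $c\sigma$, and bound the total gain from these deviations by optimality. The last two steps deduce, for each case, that the crossings are small in total.

*Step 1: localisation.* Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $[b-3\eta,b+3\eta]$. Let $\beta_\pm=(1-\delta)b\pm4\eta$. Choose $\eta$ so small that this interval lies in $(0,h)$, that $\beta_->0$, and that
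$$\beta_-f_-\Lambda(c)>K(b)\ \text{ in case (i)},\qquad \beta_+f_+\Lambda(c)<K(b+3\eta)\ \text{ in case (ii)}. \tag{A.2}$$

The dates $v+\lceil1/\sigma\rceil$ are admissible. By Lemma A.1(ii) we can choose $\epsilon=\epsilon_n\to0$, with $\epsilon\ge\max\{\sqrt\sigma,c\sigma\}$, such that $|p_{t+1}-m_t|\le\epsilon$ whenever $u\le t\le v+1/\sigma$ and $m_t\le b+2\eta$. Put $w=v+\lfloor\epsilon^{-1/2}\rfloor$. For large $n$, induction gives $m_w\le b+\eta+\sqrt\epsilon\le b+2\eta$. Hence
$$|p_r-m_{r-1}|\le\epsilon\quad\text{and}\quad b-\eta\le p_r\le b+2\eta\qquad(u<r\le w). \tag{A.3}$$

Call a quantity indexed by dates $t\in(u,v]$ *negligible* if its sum over those dates tends to zero. Since $w-v\to\infty$, the quantity $(w-t+1)\delta^{w-t}$ is negligible. Put
$$\omega_+=P(\sigma z>\eta)+E(\sigma z-\epsilon)^+,\qquad \omega_-=P(\sigma z<-\eta)+E(-\sigma z-\epsilon)^+ .$$
Both are $o(\sigma)$ by (A2). If $c>0$, then $v-u=O(1/\sigma)$ and both are negligible. If $c=0$, then $z$ is bounded above and $\omega_+=0$ for large $n$. We use $\omega_-$ only in case (ii).

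*Step 2: the deviations.* Fix $\xi\in(0,\eta)$. For $t>u$ define
$$\lambda_t=\max\Big\{b+\xi,\ \max_{u<k<t}\,[p_k-c\sigma(k-u)]\Big\}\quad\text{in case (i)},$$
$$\lambda_t=\min\Big\{b-\xi,\ \min_{u<k<t}\,[p_k-c\sigma(k-u)]\Big\}\quad\text{in case (ii)}.$$
Since $\xi$ is arbitrary, it suffices to prove that $\lambda_{v+1}-\lambda_{u+1}\to0$.

Call $t\in(u,v]$ a *crossing date* if $\lambda_{t+1}\ne\lambda_t$. Given such a date, consider the line $\ell_r=\lambda_t+c\sigma(r-u)$. At dates in $(u,t)$ it lies weakly above the prices in case (i), and weakly below them in case (ii). For $t\le r\le w$ put
$$p'_r=\min\{p_r,\ell_r\}\ \text{ in case (i)},\qquad p'_r=\max\{p_r,\ell_r\}\ \text{ in case (ii)}.$$
Put $p'_r=p_r$ for $r>w$. Let $a_r=|p'_r-p_r|$ and
$$D_t=\sum_{r=t}^w\delta^{r-t}a_r\ \ge\ a_t=|\lambda_{t+1}-\lambda_t| .$$
From now on sums over $t$ run over crossing dates. Our goal is $\sum_tD_t\to0$.

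In case (ii), for large $n$, a crossing date satisfies
$$b-\xi/2\le m_u-\epsilon\le p_t<\ell_t\le b-\xi+c\sigma(t-u).$$
It follows that
$$t-u\ge\xi/(2c\sigma)\to\infty\qquad\text{in case (ii)}. \tag{A.4}$$
In particular $t-1>u$, so $\ell_{t-1}\le p_{t-1}$ in that case. Using (A.3), we obtain in both cases
$$b-\eta\le p'_r\le b+2\eta,\qquad p'_r\le m_{t-1}+(r-t+1)\epsilon\qquad(t\le r\le w). \tag{A.5}$$

The deviation at $t$ agrees with $s_n$ unless $R_{t-1}$ occurs. On $R_{t-1}$ it charges $p'_t,p'_{t+1},\dots$ until the first failure. Thereafter it charges $m_{t-1}-2\epsilon$ forever.

*Step 3: the consequence of optimality.* On $R_N$, let $\nu\le\infty$ be the date of the first failure after $N$ under $s_n$. Define the loss following a failure at date $r$ by
$$L_r=E\Big[1_{\{\nu=r\}}\sum_{i\ge1}\delta^i(\theta-\pi_{r+i})\Big].$$
Primes will denote the corresponding objects under the deviation at $t$. Splitting the payoff stream at $\nu$ gives
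$$E\Big[1_{R_{t-1}}\sum_{r\ge t}\delta^{r-t}\pi_r\Big]=\frac{\delta\,E[\theta1_{R_{t-1}}]}{1-\delta}+\sum_{r\ge t}\delta^{r-t}\Big(E[(p_r-\delta\theta)1_{R_r}]-L_r\Big).$$
The same identity holds for the deviation, with the same first term on the right. Define
$$\Gamma_t=\sum_{r=t}^w\delta^{r-t}E\big[(p'_r-\delta\theta)1_{R'_r}-(p_r-\delta\theta)1_{R_r}\big].$$
Optimality of $s_n$ implies
$$\Gamma_t\le\sum_{r=t}^w\delta^{r-t}(L'_r-L_r)+C\delta^{w-t}. \tag{A.6}$$
We claim that
$$\sum_t\Gamma_t\le o(1). \tag{A.7}$$

The last term of (A.6) is negligible. By (2.2), $-L_r\le C\sigma P(\nu=r)$, so the terms $-L_r$ contribute at most $C\sigma$ in total.

It remains to bound $L'_r$. Write $r=t+j$. After the failure, the deviation makes a sale whenever $\theta\ge m_{t-1}-\epsilon$ and the current shock satisfies $\sigma z\le\epsilon$. If also $\theta<p'_r+\epsilon$, then by (A.5) its price falls short of $\theta$ by at most $(j+4)\epsilon$. Moreover
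$$P(\nu'=r,\ \theta\ge p'_r+\epsilon)\le P(p'_r+\epsilon\le\theta<p'_r+\sigma z_r)\le C\omega_+ .$$
Later shocks are independent of $\{\nu'=r\}$. Therefore
$$L'_r\le C\Big\{\big[(j+4)\epsilon+P(\sigma z>\epsilon)\big]P(\nu'=r)+P(\nu'=r,\ \theta<m_{t-1}-\epsilon)+\omega_+\Big\}.$$
Here $P(\sigma z>\epsilon)\to0$. So (A.7) follows, on multiplying by $\delta^j$ and summing, once we show that
$$\sum_tP(\nu'=t+j)\le C(j+1),\qquad \sum_tP(\nu'=t+j,\ \theta<m_{t-1}-\epsilon)\le(j+1)\,o(1). \tag{A.8}$$
These sums are restricted to $t+j\le w$, and the $o(1)$ is to be uniform in $j$.

In case (i) the deviation lowers prices, so $\nu'=t+j$ implies $t\le\nu\le t+j$. Each state of the world therefore belongs to at most $j+1$ of these events, which gives the first bound. The events in the second sum also require a sale at the first date $k>N$ for which $p_k>\theta+\epsilon$. Given $\theta$ that date is not random, so such a sale has probability at most $P(\sigma z<-\epsilon)=o(1)$. This gives the second bound.

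In case (ii), $\nu'=r$ implies that either $\nu=r$ or
$$\ell_{t-1}+\sigma z_{t-1}\le\theta<\ell_r+\sigma z_r .$$
The latter event has probability at most $C\sigma(j+1)$, and there are $O(1/\sigma)$ crossing dates. This gives the first bound. For the second, let $k$ attain $m_{t-1}$. Each term is at most $P(m_{t-1}+\sigma z_k\le\theta<m_{t-1}-\epsilon)\le C\omega_-$, which is negligible. This proves (A.8), and hence (A.7).

*Step 4: case (i).* For $r>u$ let $k(r)$ be the latest date $k\in(u,r]$ that maximises $z_k+ck$. Equivalently, it maximises $\ell_k+\sigma z_k$. Read the shocks backwards from $r$ to $u+1$, and extend that sequence by independent copies. The resulting $A=A(c)$ equals $r-k(r)$ whenever $A<r-u$. So, in either case of the lemma,
$$P(A=j)\le P(k(r)=r-j)\le P(A=j)+P(A\ge r-u)\qquad(0\le j<r-u). \tag{A.9}$$

In case (i) we have $R_r\subset R'_r$. The expectation in the $r$-th term of $\Gamma_t$ equals
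$$E[(p'_r-\delta\theta)1_{R'_r\setminus R_r}]-a_rP(R_r).$$
By Lemma A.1, $P(R_r)\le P(R_u)=K(b)+o(1)$. On $R'_r\setminus R_r$ we have $\theta<p_k+\sigma z_k$ for some $k\in[t,r]$. Hence $\theta\le b+3\eta$ and $p'_r-\delta\theta\ge\beta_-$ there, apart from an event of probability at most $(r-t+1)\omega_+$. Thus
$$\Gamma_t\ge\beta_-\sum_{r=t}^w\delta^{r-t}P(R'_r\setminus R_r)-(K(b)+o(1))D_t-C\omega_+ . \tag{A.10}$$

For $k\in[t,r]$ with $a_k>0$, consider the event
$$R_u\cap\{k(r)=k,\ \ \sigma|z_k|\le\xi/2,\ \ \ell_k+\sigma z_k\le\theta<p_k+\sigma z_k\}.$$
These events are disjoint. On each of them $\theta\ge\ell_i+\sigma z_i$ for all $i\in(u,r]$, so $R'_r$ occurs. The price $p_k$ would be rejected, so $R_r$ does not occur.

The permitted range of $\theta$ has length $a_k$ and lies in $[b+\xi/2,b+3\eta]$. On that interval $P(R_u\mid\theta)\to1$ uniformly. The shocks after date $u$ are independent of $(\theta,R_u)$. By (A.9), therefore,
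$$P(R'_r\setminus R_r)\ge\sum_{k=t}^ra_k\big[f_-P(A=r-k)-o(1)\big],$$
where the $o(1)$ is uniform in the dates. Multiply by $\delta^{r-t}$ and sum over $r\le w$. Since $\sum_j\delta^jP(A=j)=\Lambda(c)$, we get
$$\sum_{r=t}^w\delta^{r-t}P(R'_r\setminus R_r)\ge(f_-\Lambda(c)-o(1))D_t-C(w-t+1)\delta^{w-t}.$$
Substituting into (A.10) gives, up to a negligible quantity,
$$\Gamma_t\ge[\beta_-f_-\Lambda(c)-K(b)-o(1)]\,D_t .$$
By (A.2) and (A.7), $\sum_tD_t\to0$.

*Step 5: case (ii).* Now $R'_r\subset R_r$. The expectation in the $r$-th term of $\Gamma_t$ equals
$$a_rP(R'_r)-E[(p_r-\delta\theta)1_{R_r\setminus R'_r}].$$
The event $R'_r$ contains $R_u\cap\{\theta\ge b+3\eta,\ \sigma\max_{k\le w}z_k\le\eta\}$. Since $w$ is admissible, $P(R'_r)\ge K(b+3\eta)-o(1)$. On $R_r$ we have $\theta\ge b-\eta+\sigma z_r$. So $p_r-\delta\theta\le\beta_+$ there, apart from an event of probability at most $\omega_-$.

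On $R_r\setminus R'_r$ we have $\theta<\ell_i+\sigma z_i$ for some $i\in[t,r]$. For $k=k(r)$ it follows that
$$p_k+\sigma z_k\le\theta<\ell_k+\sigma z_k .$$
This forces $p_k<\ell_k$, and hence $k\ge t$. The displayed range has length $a_k$, and $f\le f_+$ on it unless $\sigma|z_k|>\eta$. By (A.4) and (A.9), uniformly in the dates,
$$P(R_r\setminus R'_r)\le\sum_{k=t}^ra_k\big[f_+P(A=r-k)+o(1)\big].$$
Summing as before gives
$$\Gamma_t\ge[K(b+3\eta)-\beta_+f_+\Lambda(c)-o(1)]\,D_t-C\omega_- .$$
By (A.2) and (A.7), $\sum_tD_t\to0$. □

We now integrate these local bounds.

**Lemma A.3** If $t\to\infty$ and $\sigma t\to\tau<\infty$, then $\min\{m_t,h\}\to\gamma(\tau)$.

**Proof** The functions $\mu_n(\tau)=m_{\max\{u_0,\lfloor\tau/\sigma\rfloor\}}$ and $S_n(x)=\sigma t(x)$ are non-decreasing. By Helly's theorem, every subsequence has a further subsequence along which both converge pointwise. Call the limits $\mu$ and $S$, where $S$ may take the value $\infty$. Then $\mu(0)=g$ and $S(g)=0$.

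It is enough to show that $\min\{\mu,h\}=\gamma$. The lemma then follows from the monotonicity of $m_t$, the continuity of $\gamma$, and $\liminf m_t\ge g$.

First let $g<x<\min\{\mu(\tau),h\}$, so that $S(x)\le\tau$. Take $b\in(g,x)$ and $c>\rho(\kappa(b))$. Then $\Lambda(c)>\kappa(b)$; let $\eta$ be given by Lemma A.2. For $b<b'<\min\{x,b+\eta\}$ we claim that
$$b'-b\le c\,[S(b')-S(b)].$$
This is immediate if the right side is at least $\eta$. Otherwise it follows from (A.1) and Lemma A.2(i), with $u=t(b)$ and $v=t(b')$.

So $S'(b)\ge1/\rho(\kappa(b))$ for almost every $b\in(g,x)$. The increment of a non-decreasing function is at least the integral of its derivative, so $\tau\ge S(x)\ge T(x)$. Thus $x\le\gamma(\tau)$. This proves $\min\{\mu,h\}\le\gamma$.

Next suppose that $\mu(\tau)<\gamma(\tau)$ for some $\tau$. Take $\tau_1\in[0,\tau)$ and put $b=\mu(\tau_1)<x^*$. The limit $\rho_b=\lim_{x\downarrow b}\rho(\kappa(x))$ is positive, and it is finite if $b>g$. If $0<c<\rho_b$, then $\Lambda(c)\le\kappa(x)<\kappa(b)$ for some $x>b$. Let $\eta$ be given by Lemma A.2(ii). For $\tau_1<\tau_2<\tau_1+\eta/c$, either $\mu(\tau_2)\ge b+\eta$ or that lemma applies. In both events
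$$\mu(\tau_2)\ge b+c(\tau_2-\tau_1).$$

Taking $\tau_1=0$ shows that $\mu>g$ on $(0,\tau]$. For $\tau_1>0$, the right derivative of $T$ at $b$ is $1/\rho_b$. So the finite non-decreasing function $T\circ\mu$ has lower right derivative at least $1$ throughout $(0,\tau)$. Hence $T(\mu(\tau))\ge\tau$. Since $T$ is strictly increasing where finite, $\gamma(\tau)\le\mu(\tau)$, a contradiction. □

**Lemma A.4** If $\alpha>0$, then $\limsup_n\sup_tm_t\le x^*$.

**Proof** Otherwise there are $x^*<b<b'<h$ such that $t(b')<\infty$ along a subsequence. We have $\kappa(b)<k^*=\Lambda(0)$. Let $\eta$ be given by Lemma A.2(i) with $c=0$, and reduce $b'$ if necessary so that $b'<b+\eta$. The dates $t(b)$ and $t(b')$ are admissible because $\alpha>0$. Then (A.1) and Lemma A.2 give $b'\le b$, which is false. □

**Proof of Theorem 3.1** Write $t=t_n$. It suffices to prove the claim about $\pi_t$. For its limit is positive almost surely, and $x_t=\pi_t$ whenever $\pi_t>0$.

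*The case $\tau<\infty$.* There are countably many cells, so we may treat them one at a time. If $\gamma(\tau)<h$, Lemmas A.3 and A.1 give $m_{t-1}\to\gamma(\tau)$ and $p_t\to\gamma(\tau)$. They also give $P(R_t\mid\theta)\to1$ for $\theta\in(\gamma(\tau),h)$. So $\pi_t\to\gamma(\tau)$ in probability for these $\theta$.

For the rest of the cell, take $g\le x<x'<\gamma(\tau)$. By Lemma A.3, $t(x')<t$ for large $n$. At date $t$ the seller therefore knows whether the event $I=R_{t(x)}\setminus R_{t(x')}$ has occurred. By (A.1) and Lemma A.1, $I$ differs from $\{x<\theta<x'\}$ by an event of vanishing probability.

On $I$ the seller could charge $x$ forever, which would contribute $xP(I)-o(1)$ per period. By (2.2), no period contributes more than $x'P(I)+o(1)$. Optimality therefore gives
$$(1-\delta)E[\pi_t1_I]+\delta x'P(I)\ge xP(I)-o(1).$$
Using (2.2) again,
$$E\big[|\theta-\pi_t|\,1_{\{x<\theta<x'\}}\big]\le\frac{x'-x}{1-\delta}\,P(x<\theta<x')+o(1).$$
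Sum this over a fine partition of $[g,y]$, and let $y\uparrow\gamma(\tau)$. It follows that $\pi_t\to\theta$ in probability on $\{g<\theta<\gamma(\tau)\}$.

*The case $\tau=\infty$.* We first show that
$$\sup_r E\big(\pi_r-\min\{\theta,x^*\}\big)^+\to0, \tag{A.11}$$
where the supremum is over $r\ge t$. If $\alpha=0$, this is immediate from (2.2).

If $\alpha>0$, fix a cell and $x\in(x^*,h)$. By Lemma A.4, for large $n$ we have $p_r+\sigma\max\{\bar z,0\}<x$ for all $r>N$. On $R_N\cap\{x<\theta<h\}$ the run therefore continues forever, at prices below $x$. Also $P(R_N\mid\theta)\to1$ throughout the cell. Apply (2.2) for $\theta\le x$, let $x\downarrow x^*$, and sum over cells by dominated convergence. This gives (A.11).

Put $V^*=E\min\{\theta,x^*\}$. By (A.11), $\limsup V_{t+1}\le V^*$. For any finite $\tau'>0$, (2.1) and the case already proved give
$$\liminf V_t\ \ge\ \lim E\pi_{\lceil\tau'/\sigma\rceil}=E\min\{\theta,\gamma(\tau')\}.$$
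Letting $\tau'\to\infty$ yields $\liminf V_t\ge V^*$. The identity in (2.1) now gives $\liminf E\pi_t\ge V^*$. Together with (A.11), this shows that $\pi_t\to\min\{\theta,x^*\}$ in $L^1$. □
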